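# Exact Local Maximin Power for High-Dimensional Covariance Testing without Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymptotic maximin power is determined for testing equality of two covariance matrices against Frobenius-separated alternatives, locally at a given pair of possibly nonnormal populations. The sample sizes are comparable, the means are unknown, and inner products of observations satisfy an eighth-moment bound. When $p=o(n\log n)$, the populations are otherwise arbitrary. For larger $p$ we use a tail condition, which sub-Gaussian populations and independent-coordinate factor models satisfy in every dimension. The maximin power depends only on the limiting normalized spectrum of the quadratic features, and is the value of an explicit Gaussian sequence problem. A test that knows the null populations cannot exceed it. A theoretical test that knows only the level and the standardized separation attains it for every limiting spectrum. The $F$-type calibration of the Li–Chen statistic is maximin under a diffuse spectrum, whereas in a one-spike model this statistic is suboptimal even with the correct critical value. The least favourable alternatives are random exponential tilts of the null populations. A counterexample shows that moment conditions alone do not give the bound when $p/(n\log^2n)\to\infty$.

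## 1 Introduction

Frobenius-norm statistics are a standard tool for comparing large covariance matrices, and they are routinely applied to nonnormal data. Much is known about how to calibrate them. Far less is known about whether another test could do better. We study this question in the following setting.

For $i=1,2$, we observe independent vectors $X_{i1},\ldots,X_{in_i}$ from a law $P_i$ on $\mathbb R^p$ with unknown mean $\mu_i$ and covariance matrix $\Sigma_i$. The samples are independent of each other. The hypotheses are
$$H_0:\delta=0\quad\text{against}\quad H_1:\delta>0,\qquad \delta=\|\Sigma_1-\Sigma_2\|_F^2 .$$
The total size $n=n_1+n_2$ tends to infinity, and $n_1/n_2$ stays bounded away from zero and infinity. The dimension and the laws may change with $n$. The null hypothesis does not require $P_1$ and $P_2$ to have the same shape.

Li and Chen (2012) introduced an unbiased estimator of $\delta$ and proved its asymptotic normality in factor models. Dörnemann (2025) treated elliptical models. Wang, Zhu and Zhang (2024) allowed nonnormal limits by comparing outer products with Gaussian vectors; see also Wang and Xu (2022). Wang (2026a) developed an $F$-type calibration of the Li–Chen statistic and identified its local signal scale, which depends on the fourth moments of both populations. He noted that a lower bound would be needed to show that this scale is a detection boundary.

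Existing optimality results concern special populations. Cai and Ma (2013) found the minimax rate for the one-sample Gaussian problem with bounded $p/n$, and raised the two-sample problem as an open question. Butucea and Zgheib (2016) obtained sharp Gaussian results for matrices with off-diagonal decay. Onatski, Moreira and Hallin (2013) derived power envelopes against spiked alternatives, and Hansen, Ploberger and Tong (2026) studied local optimality of one-sample Frobenius tests against dense alternatives. In fixed dimension, Hallin and Paindaveine (2008) treated elliptical families. Bounds tailored to an individual null distribution are known up to constants in discrete models (Valiant and Valiant, 2017; Chhor and Carpentier, 2022).

We find the exact limiting maximin power at an individual null pair $(P_1,P_2)$, under a moment condition and a tail condition on inner products. The populations need not have densities, symmetry or independent coordinates, and the spectrum may contain any number of spikes. In particular, the result covers the factor models of Wang (2026a) for every $p/n$, and shows that his signal scale is the detection boundary there.

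There are two difficulties. First, the classical random linear perturbations of a density (Ingster and Suslina, 2003) would need variance of order $p/n$, even for $N_p(0,I)$. They therefore cease to give densities in high dimensions. We use exponential tilts normalized as in Gaussian multiplicative chaos (Kahane, 1985) and stochastic localization (Eldan, 2013). Their averaged likelihood is the exponential of a quadratic $U$-statistic, and every error term is controlled by the inner product of two observations. Second, an optimal test must treat spikes separately from the rest of the spectrum, although the relevant covariance matrix may not be estimable in norm. We show that products of independent block estimates recover all the information that is needed.

Section 2 states the results and Section 3 discusses their scope. All proofs are in the appendices.

## 2 Main results

### 2.1 Quadratic features and assumptions

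Let $\operatorname{svec}$ be the isometric vectorization of symmetric matrices. For an observation $X_i$ from group $i$, put
$$\epsilon_i=X_i-\mu_i,\qquad u_i=\operatorname{svec}(\epsilon_i\epsilon_i^\top-\Sigma_i),\qquad \Omega_i=\operatorname{Cov}(u_i),$$
and define
$$V=\frac{\Omega_1}{n_1}+\frac{\Omega_2}{n_2},\qquad J=\operatorname{tr}(V^2),\qquad a=\sqrt{2J},\qquad \omega^2=\operatorname{tr}(\Omega_1^2)+\operatorname{tr}(\Omega_2^2).$$
Thus $a\asymp\omega/n$ is the signal scale of Wang (2026a). A star denotes an independent copy, and $G_i=\epsilon_i^\top\epsilon_i^*$.

**Assumption 1.** The populations have finite sixth moments, $\omega>0$, and $\mathbb EG_i^6=O(\omega^3)$ for $i=1,2$.

**Assumption 2.** For $i=1,2$:

(i) $\mathbb EG_i^8=O(\omega^4)$.

(ii) There are sets $\mathcal A_i$ with $\mathbb P(\epsilon_i\in\mathcal A_i)\to1$ such that, for each fixed $\lambda>0$,
$$\mathbb E\left[\exp\{\lambda G_i^2/(n\omega)\}\,\mathbb I(\epsilon_i,\epsilon_i^*\in\mathcal A_i)\right]=O(n).$$

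The moment and trace conditions of Wang (2026a) amount to $\omega>0$ and
$$\mathbb E(v^\top u_i)^4\le K(v^\top\Omega_iv)^2\ \text{ for all }v,\qquad \operatorname{tr}(\Sigma_i^2)=O(\omega),\tag{1}$$
with a fixed constant $K$.

**Proposition 1 (Sufficient conditions).** *Condition (1) implies Assumptions 1 and 2(i). Given Assumptions 1 and 2(i), Assumption 2(ii) holds for group $i$ in each of the following cases.*

*(a) $p=o(n\log n)$ or, more generally, $(\operatorname{tr}\Sigma_i)^2=o(\omega n\log n)$.*

*(b) $\mathbb E\exp(v^\top\epsilon_i)\le\exp(Kv^\top\Sigma_iv)$ for all $v$, with $K$ fixed.*

*(c) $\epsilon_i=\zeta\,\Xi z$ for a deterministic matrix $\Xi$. Here the scalar $\zeta$ and the coordinates $z_k$ are independent, $\mathbb E\zeta^2=\mathbb Ez_k^2=1$, $\mathbb Ez_k=0$, and $\mathbb Ez_k^4$ is uniformly bounded.*

Cases (b) and (c) put no restriction on $p$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $V$, padded with zeros, and set $c_{nr}=\lambda_r/\sqrt J$. The sequence $c_n=(c_{nr})_{r\ge1}$ belongs to
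$$\mathcal C=\Big\{c:\ c_1\ge c_2\ge\cdots\ge0,\ \sum_{r\geq1} c_r^2\le1\Big\},$$
which is compact under coordinatewise convergence. We say that the populations *have spectrum $c$* if $c_n\to c$. Every sequence has a subsequence with this property. Write $c_0=(1-\sum_{r\ge1}c_r^2)^{1/2}$. The spectrum is *diffuse* if $c=0$.

A sequence of pairs $Q_n=(Q_1,Q_2)$ is *local to* $P_n=(P_1,P_2)$ if
$$\big\|\mathbb E_{Q_i}(X-\mu_i)^{\otimes m}-\mathbb E_{P_i}(X-\mu_i)^{\otimes m}\big\|=o(\omega^{m/4}),\qquad m=1,\ldots,6,\quad i=1,2.\tag{2}$$
Here the tensor norm is Euclidean, and $\mu_i$ and $\omega$ are evaluated at $P_n$.

Suppose that $P_n$ satisfies Assumption 1. Since $\mathbb EG_i^m=\|\mathbb E\epsilon_i^{\otimes m}\|^2$, the binomial formula gives (2) for the central moment tensors as well. Hence $Q_n$ satisfies Assumption 1 and $\|\Omega_i(Q_n)-\Omega_i(P_n)\|_F=o(\omega)$. In particular, $a(Q_n)/a(P_n)\to1$, and the two sequences have the same spectrum.

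### 2.2 The reference experiment

Fix $0<\alpha<1$ and $h>0$. For $c\in\mathcal C$, let $\mathcal I=\{r\ge0:c_r>0\}$, and consider independent observations
$$Y_r\sim N(\nu_r,1),\qquad r\in\mathcal I .$$
The parameter $\nu$ has finitely many nonzero coordinates, $\nu_0\ge0$, and $\nu_r=0$ for $r\notin\mathcal I$. Define
$$H(\nu)=c_0\nu_0+\frac1{\sqrt2}\sum_{r\ge1}c_r\nu_r^2,\qquad 
\beta(c,h)=\sup_{\mathbb E_0\phi\le\alpha}\ \inf_{H(\nu)\ge h}\mathbb E_\nu\phi .\tag{3}$$
Tests take values in $[0,1]$. Each spike contributes a two-sided coordinate, while the whole diffuse part contributes a single one-sided coordinate.

**Proposition 2 (Values of the maximin power).**

*(a) For the diffuse spectrum, $\beta(0,h)=1-\Phi(z_{1-\alpha}-h)$.*

*(b) If $c_1=\cdots=c_k=k^{-1/2}$, then $\beta(c,h)=\mathbb P\{\chi_k^2(\sqrt{2k}\,h)>\chi^2_{k,1-\alpha}\}$, where the argument is the noncentrality parameter.*

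*(c) For every $c$, we have $\alpha\le\beta(c,h)\le\alpha+\{\alpha(e^{h^2}-1)\}^{1/2}$. If $h>\alpha^{-1/2}$, then*
$$\beta(c,h)\ge1-\frac{1+2\sqrt2h}{(h-\alpha^{-1/2})^2}.$$

### 2.3 Local maximin power

The first theorem applies to tests that are required to be valid at only one null pair. Such tests may use complete knowledge of that pair.

**Theorem 1 (Bound for all tests).** *Let $P_n$ satisfy $H_0$ and Assumptions 1 and 2, and have spectrum $c$. Let $\phi_n$ be any tests with $\limsup_n\mathbb E_{P_n}\phi_n\le\alpha$. Then there are alternatives $Q_n$, local to $P_n$ and satisfying $\delta(Q_n)\ge h\,a(Q_n)$ for large $n$, such that*
$$\limsup_n\mathbb E_{Q_n}\phi_n\le\beta(c,h).$$
*Each $Q_i$ can be chosen mutually absolutely continuous with $P_i$.*

The second theorem shows that this knowledge gives no advantage.

**Theorem 2 (Adaptive attainment).** *There are tests $\psi_n$, depending only on $\alpha$, $h$ and the data, with the following properties along every sequence of populations satisfying Assumption 1.*

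*(a) If $H_0$ holds, then $\limsup_n\mathbb E\psi_n\le\alpha$.*

*(b) If the populations have spectrum $c$ and $\delta\ge ha$, then $\liminf_n\mathbb E\psi_n\ge\beta(c,h)$.*

Part (b) covers all alternatives that are local to $P_n$ and have $\delta\ge ha$. Hence, under the conditions of Theorem 1, the local asymptotic maximin power at $P_n$ is exactly $\beta(c,h)$. By Proposition 2(c), it tends to $\alpha$ as $h\to0$ and to one as $h\to\infty$, uniformly in $c$. The detection boundary at $P_n$ is therefore
$$\|\Sigma_1-\Sigma_2\|_F^2\asymp n^{-1}\{\operatorname{tr}(\Omega_1^2)+\operatorname{tr}(\Omega_2^2)\}^{1/2}.$$

### 2.4 Optimality of the $F$-type test

We recall the test of Wang (2026a). Let $S_i$ be the sample covariance matrix of group $i$. Let $D_i$ be the average of $\{(X_{ij}-X_{ik})^\top(X_{il}-X_{im})\}^2/4$ over distinct $j,k,l,m$. The Li–Chen statistic and the denominator of the ratio are
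$$U=D_1+D_2-2\operatorname{tr}(S_1S_2),\qquad B=\sum_{i=1}^2(\|S_i\|_F^2-D_i).$$

For a block $X_1,\ldots,X_4$ from group $i$, put $y=(X_1-X_2)/\sqrt2$, $z=(X_3-X_4)/\sqrt2$, and
$$v^+=\operatorname{svec}(yy^\top-zz^\top),\quad v^-=\frac{\operatorname{svec}(yz^\top+zy^\top)}{\sqrt2},\quad K_i=v^+v^{+\top}-v^-v^{-\top}.\tag{4}$$
Then $\mathbb EK_i=\Omega_i$ whenever fourth moments are finite (Wang, 2026a, Section 2.3).

Divide each sample into such blocks. Let $\hat s_{ij}$ be the positive part of the average of $\operatorname{tr}(K_iK_j^*)$ over pairs of different blocks. A fixed number of prespecified partitions may be included in this average. Set
$$\hat J_F=\sum_{i,j}\frac{\hat s_{ij}}{n_in_j},\qquad \hat R_F=\sum_i\frac{\hat s_{ii}}{n_i^2(n_i-1)}.$$
The test rejects when $B$, $\hat J_F$ and $\hat R_F$ are positive and $1+U/B$ exceeds the $1-\alpha$ quantile of the $F$ distribution with degrees of freedom $B^2/\hat J_F$ and $B^2/\hat R_F$.

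**Theorem 3 (Diffuse spectra).** *Suppose that Assumption 1 holds, the spectrum is diffuse, and $\delta/a\to H\in[0,\infty]$. Then the rejection probability of the $F$-type test tends to $1-\Phi(z_{1-\alpha}-H)$. Consequently, at every diffuse null sequence satisfying Assumptions 1 and 2, this test is locally asymptotically maximin for all $h$ simultaneously.*

A spike can destroy this optimality. Take Gaussian populations with $\Sigma=(1-\gamma)I+\gamma p\,vv^\top$, where $\|v\|=1$, $0<\gamma<1$ is fixed, and $p\to\infty$. If $\Sigma$ has eigenvalues $s_j$, then $\Omega_i$ has eigenvalues $2s_js_k$, $j\le k$. Thus $c=(1,0,\ldots)$.

Now add $t\,yy^\top$ to $\Sigma_2$, where $y\perp v$ is a unit vector and $t^2=ha$. This alternative is local, since $t\asymp p/\sqrt n$. Its signal is orthogonal to the leading eigenvector $\operatorname{svec}(vv^\top)$ of $V$, so Lemma A.3 gives $U/a\Rightarrow h+(\chi_1^2-1)/\sqrt2$. With the correct limiting critical value, the test based on $U$ therefore has limiting power
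$$\mathbb P(\chi_1^2>\chi^2_{1,1-\alpha}-\sqrt2h).$$
For $\alpha=0.05$ and $h=1$ this is $0.119$, whereas $\beta(c,1)=0.221$.

### 2.5 The need for a tail condition

By Proposition 1(a), condition (1) suffices for Theorem 1 when $p=o(n\log n)$. This range is sharp up to one logarithmic factor.

**Theorem 4 (Failure under moment conditions alone).** *Suppose that $p/(n\log^2n)\to\infty$. There are a diffuse null sequence $P_n$ satisfying (1) and tests $\phi_n$ with $\mathbb E_{P_n}\phi_n=0$ that have the following property. For every $h>0$ and every sequence $Q_n$ local to $P_n$ with $\delta\ge ha$, we have $\mathbb E_{Q_n}\phi_n\to1$.*

## 3 Concluding remarks

The normal reference was introduced to approximate the distribution of one statistic. Under Assumptions 1 and 2, it also determines the best worst-case local power available to any test. For diffuse spectra an existing procedure attains this power. In the one-spike model, correcting the critical value is not enough, and the statistic itself must change. This agrees with the motivation for removing spikes in mean testing (Aoshima and Yata, 2018).

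The test in Theorem 2 is a theoretical construction. It is tuned to $h$, and we give neither a convergence rate nor a numerical study. A practical version would be useful. The gap between $n\log n$ and $n\log^2n$ also remains open. Finally, the test in Theorem 4 is tailored to one null pair. We do not know whether Assumption 2(ii) can be dropped for tests that must be valid over the whole null hypothesis.

## Appendix A. Gaussian comparison

Except in Appendix E.2, we rescale the data so that $\omega=1$. Then $a\asymp\sqrt J\asymp n^{-1}$. The letter $C$ denotes constants that do not depend on $n$ or $p$. Assumption 1 is in force throughout this appendix.

### A.1 Moment bounds and unknown means

We repeatedly use the identity
$$\|\mathbb E\,xy^\top\|_F^2=\mathbb E\{(x^\top x^*)(y^\top y^*)\}.$$
For independent centered observations from any two groups, $\mathbb E(\epsilon^\top\epsilon^*)^6$ is the inner product of their sixth moment tensors. It is therefore bounded, by Cauchy–Schwarz. The product $u^\top u^*$ is obtained by centering $(\epsilon^\top\epsilon^*)^2$ in each argument. Hence
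$$\|\Sigma_i\|_F=O(1),\qquad \mathbb E|u^\top u^*|^3=O(1).\tag{A.1}$$

Number the observations $1,\ldots,n$. Put $\xi_j=u_j/n_1$ in group one and $\xi_j=-u_j/n_2$ in group two. Then $w=\sum_j\xi_j$ has covariance $V$. Write $\Delta=\operatorname{svec}(\Sigma_1-\Sigma_2)$ and $\hat\Delta=\operatorname{svec}(S_1-S_2)$.

Within a group, let $y_{jk}=\operatorname{svec}(\epsilon_j\epsilon_k^\top+\epsilon_k\epsilon_j^\top)/2$, and let $\bar y_i$ be its average over $j\ne k$. The next expansion is due to Wang (2026a). We check that (A.1) suffices for it.

**Lemma A.1.** *We have $\operatorname{svec}(S_i-\Sigma_i)=\bar u_i-\bar y_i$ and $\|\operatorname{Cov}(\bar y_i)\|_F=O(n^{-2})$. Moreover,*
$$U=\delta+2\Delta^\top w+\sum_{j\ne l}\xi_j^\top\xi_l+O_p(n^{-3/2}+n^{-1}\sqrt\delta),$$
$$\|S_i\|_F^2-D_i=\|\bar u_i-\bar y_i\|^2+O_p(n^{-1}).$$

*Proof.* The pair feature $\operatorname{svec}\{(X_j-X_k)(X_j-X_k)^\top\}/2$ equals $\operatorname{svec}\Sigma_i+(u_j+u_k)/2-y_{jk}$. Averaging gives the first identity. It also gives
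$$D_i=2\operatorname{tr}(S_i\Sigma_i)-\|\Sigma_i\|_F^2+D_i^0,$$
where $D_i^0$ is the average of $u_j^\top u_l-2u_j^\top y_{lm}+y_{jk}^\top y_{lm}$ over distinct indices.

By (A.1), $\|\operatorname{Cov}(y_{jk})\|_F^2=\mathbb E(y_{jk}^\top y_{lm})^2=O(1)$. Different pairs are uncorrelated, which proves the covariance bound. The three kernels in $D_i^0$ are completely degenerate and bounded in $L^2$. Their averages are thus $O_p(n^{-1})$, $O_p(n^{-3/2})$ and $O_p(n^{-2})$. This proves the last assertion. Finally,
$$U=\delta+2\Delta^\top(\hat\Delta-\Delta)+D_1^0+D_2^0-2(\bar u_1-\bar y_1)^\top(\bar u_2-\bar y_2).$$
The covariance bound controls every term that contains $\bar y_i$. Replacing $n_i(n_i-1)$ by $n_i^2$ in the leading term of $D_i^0$ costs $O_p(n^{-2})$. ∎

### A.2 Replacement by Gaussian features

Suppose that the spectrum is $c$, and let $e_r$ be orthonormal eigenvectors of $V$. By a diagonal argument, choose $\eta_n\to0$ so slowly that
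$$\eta_n\ge1/\log n,\qquad \sum_{c_{nr}\le\eta_n}c_{nr}^2\to c_0^2.$$
Let $\Pi$ be the projection onto the span of the $e_r$ with $c_{nr}\le\eta_n$. For a feature $u$ from either group,
$$\|(I-\Pi)u\|^2\le\frac{u^\top Vu}{\eta_n\sqrt J}\le C\log n\sum_i\mathbb E\{(u^\top u_i^*)^2\mid u\}.$$
It follows from (A.1) that
$$\mathbb E\|(I-\Pi)u\|^3=O(\log^{3/2}n).\tag{A.2}$$

**Lemma A.2.** *Let $A\in\{I,\Pi\}$, let $s$ be fixed, and let $b$ be deterministic with $\|b\|^2=O(n)$. If $w_G\sim N(0,V)$, then the characteristic functions of*
$$\frac sa\sum_{j\ne l}\xi_j^\top A\xi_l+b^\top w\qquad\text{and}\qquad\frac sa\{w_G^\top Aw_G-\operatorname{tr}(AV)\}+b^\top w_G$$
*differ by $o(1)$ at each point.*

*Proof.* Since $\operatorname{Var}(b^\top\Pi w)\le\eta_n\sqrt J\|b\|^2\to0$, we may assume that $\Pi b=0$.

Use Lindeberg's method, replacing each $\xi_j$ by a Gaussian vector with the same covariance. By (A.1) and (A.2), $\mathbb E|u^\top Au^*|^3=O(\log^3n)$. This bound persists when either vector is replaced, because a Gaussian third absolute moment is at most twice that of any centered variable with the same variance.

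The statistic is affine in $\xi_j$, with coefficient $L_j=b+(2s/a)A\sum_{l\ne j}\xi_l$. Rosenthal's inequality, applied conditionally on $\xi_j$, and (A.2) give $\mathbb E|\xi_j^\top L_j|^3=O(n^{-3/2}\log^3n)$. Taylor terms through order two cancel, so the total replacement error is $O(n^{-1/2}\log^3n)$.

For Gaussian features, $\sum_j\xi_j^\top A\xi_j$ has mean $\operatorname{tr}(AV)$ and variance $O(n^{-3})=o(a^2)$. This completes the proof. ∎

For $r\in\mathcal I$, define
$$Y_{nr}=\frac{e_r^\top w}{\sqrt{\lambda_r}}\quad(r\ge1),\qquad Y_{n0}=\frac1{c_0a}\sum_{j\ne l}\xi_j^\top\Pi\xi_l .\tag{A.3}$$
By Lemma A.2 and Lyapunov's theorem, any finite collection of these variables converges to independent standard normal variables.

### A.3 Limits under alternatives

Let $c\in\mathcal C$, $H\ge0$ and $\sum_{r\ge1}x_r^2\le\sqrt2H$. With independent standard normal $Z_r$, let $\mathcal M(c,x,H)$ be the law of $(T,q_2,q_3,\ldots)$, where
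$$T=H+c_0Z_0+\frac1{\sqrt2}\sum_{r\ge1}\{c_r(Z_r^2-1)+2\sqrt{c_r}\,x_rZ_r\},\qquad q_j=\sum_{r\ge1}c_r^j(\sqrt{c_r}Z_r+x_r)^2 .$$
Limits of the form $T$ appear for mean tests in Wang (2026b). Note that
$$\mathbb ET=H,\qquad\operatorname{Var}(T)\le1+2\sqrt2H.\tag{A.4}$$

**Lemma A.3.** *The law $\mathcal M(c,x,H)$ is weakly continuous under coordinatewise convergence of its parameters. Suppose that $c_n\to c$, $\delta/a\to H<\infty$, and $x_{nr}=e_r^\top\Delta/J^{1/4}\to x_r$ for each $r$. Then*
$$\Big(U/a,\ \big(\hat\Delta^\top V^j\hat\Delta/J^{(j+1)/2}\big)_{j\ge2}\Big)\Rightarrow\mathcal M(c,x,H).$$
*If instead $\delta/a\to\infty$, then $U/a\to\infty$ in probability.*

*Proof.* For $r>R$ we have $c_r\le R^{-1/2}$. Hence the linear terms of $T$ with $r>R$ have variance $O(R^{-1/2})$, and the corresponding terms of $q_j$ have mean $O(R^{-1/2})$. The characteristic function of
$$c_0Z_0+\frac1{\sqrt2}\sum_{r>R}c_r(Z_r^2-1)$$
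is within $O(R^{-1/2})$ of that of $N(0,1-\sum_{1\le r\le R}c_r^2)$ at each point. These bounds are uniform for bounded $H$. They prove continuity, jointly with any finite set of the $Z_r$, $r\ge1$.

Lemmas A.1 and A.2 show that $U/a$ and $(e_r^\top\hat\Delta/J^{1/4})_{r\le R}$ have the same joint limit as $T$ and $(\sqrt{c_{nr}}Z_r+x_{nr})_{r\le R}$ at the parameter $(c_n,x_n,\delta/a)$. For $j\ge2$,
$$\mathbb E\sum_{r>R}c_{nr}^j\frac{(e_r^\top\hat\Delta)^2}{\sqrt J}\le\frac{\delta+\|\operatorname{Cov}(\hat\Delta)\|_F}{\sqrt{RJ}}=O(R^{-1/2}).$$
Letting $R\to\infty$ gives the limit. For the last assertion, Lemma A.1 gives $U=\delta+O_p(a+\sqrt{a\delta})$. ∎

## Appendix B. The reference experiment

### B.1 Proof of Proposition 2

Part (a) is the Neyman–Pearson lemma. In part (b), $H(\nu)=\|\nu\|^2/\sqrt{2k}$. The chi-square test is most powerful against the uniform prior on a sphere, and its power increases with $\|\nu\|$.

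For the upper bound in (c), let $h'>h$. Take $\nu_0=h'c_0$ and $\nu_r=\pm(\sqrt2h'c_r)^{1/2}$ for $1\le r\le R$, with independent fair signs. Then $H(\nu)\ge h$ for large $R$. The likelihood ratio has null second moment $e^{\nu_0^2}\prod_{r\geq1}\cosh(\nu_r^2)\le e^{h'^2}$. Apply Cauchy–Schwarz and let $h'\downarrow h$.

For the last bound, reject when $c_0Y_0+\sum_{r\ge1}c_r(Y_r^2-1)/\sqrt2>\alpha^{-1/2}$, and use (A.4) with Chebyshev's inequality. ∎

### B.2 A duality lemma

For a prior $\pi$, let $\operatorname{NP}(\pi)$ be the largest $\pi$-average power of a level-$\alpha$ test in the reference experiment. Let $\bar\beta$ be the infimum of $\operatorname{NP}(\pi)$ over finitely supported priors on $\{H(\nu)>h\}$.

Write $[y]=\min\{1,\max(0,y)\}$. Enumerate as $\varphi_1,\varphi_2,\ldots$ all functions
$$\max\{[\mathsf p(T,q)],\ [T-t]\},$$
where $t$ is a positive integer and $\mathsf p$ is a polynomial in finitely many coordinates with rational coefficients. Define
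$$\theta_k(c)=\frac{\alpha}{\max\{\alpha,\mathbb E_{\mathcal M(c,0,0)}\varphi_k\}},\qquad \beta_k(c)=\theta_k(c)\inf_{H\ge h,\ x}\mathbb E_{\mathcal M(c,x,H)}\varphi_k .$$
By (A.4), the last expectation tends to one uniformly as $H\to\infty$. For bounded $H$ the parameter set is compact. Lemma A.3 therefore shows that $\theta_k$ and $\beta_k$ are continuous on $\mathcal C$.

**Lemma B.1.** *We have $\sup_k\beta_k(c)=\beta(c,h)=\bar\beta$.*

*Proof.* In the reference experiment, the statistics
$$T=c_0Y_0+\frac1{\sqrt2}\sum_{r\ge1}c_r(Y_r^2-1),\qquad q_j=\sum_{r\ge1}c_r^{j+1}Y_r^2$$
have law $\mathcal M(c,x,H(\nu))$ with $x_r=\sqrt{c_r}\nu_r$. Hence $\beta_k(c)\le\beta(c,h)\le\bar\beta$. It remains to prove $\bar\beta\le\sup_k\beta_k(c)$.

Fix $\bar H\geq h$, and let $\mathcal K$ be the compact set of parameters $(x,H)$ with $h\le H\le\bar H$. We first claim that, against every prior on $\mathcal K$, the best level-$\alpha$ test based on $(T,q)$ has average power at least $\bar\beta$.

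*Sufficiency.* For $r\ge1$ with $c_r>0$, put $\nu_r=x_r/\sqrt{c_r}$. Let $h_0=H-\sum_{r\ge1} c_r\nu_r^2/\sqrt2\ge0$. Observe independently $Y_r\sim N(\nu_r,1)$ and $W\sim N(h_0,c_0^2)$. The formulas above, with $W$ in place of $c_0Y_0$, realize $\mathcal M(c,x,H)$.

Group the coordinates by equal values of $c_r$; each group is finite. The $q_j$ are the moments of the finite measure on $[0,1]$ that places mass $c_r^3Y_r^2$ at $c_r$. Thus $(T,q)$ determines, and is determined by, $W$ and the norms of the groups.

Average the prior over independent orthogonal transformations of the groups. This leaves the law of $(T,q)$ unchanged. Averaging a test in the same way preserves its size and its power against the new prior, and makes it a function of $(T,q)$. We may therefore use all of $(W,Y)$.

*Reduction to finite priors.* If $c_0>0$, put $Y_0=W/c_0$ and $\nu_0=h_0/c_0$. If $c_0=0$, parameters with $h_0>0$ are detected without error, so it suffices to consider the prior conditioned on $h_0=0$.

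Setting $\nu_r=0$ for $r>R$ cannot increase the optimal power. Given $\varepsilon>0$, choose $R$ so that the truncated parameter has $H(\nu)>h-\varepsilon$ with prior probability at least $1-\varepsilon$, and condition on this event. Next, move one fixed coordinate away from zero by $O(\sqrt\varepsilon)$ so that $H(\nu)>h$. Finally, approximate the prior by a finitely supported one on this set. These three operations change the mixture by $O(\sqrt\varepsilon)$ in total variation, with a constant depending only on $c$. The claim follows on letting $\varepsilon\to0$.

*Minimax step.* Average power is affine in the test and in the prior. For a continuous test, it is continuous on the compact convex set of priors on $\mathcal K$. Continuous tests are dense in $L^1$. Hence the minimax theorem of Sion (1958) gives a continuous level-$\alpha$ test $\varphi$ with power at least $\bar\beta-\varepsilon$ throughout $\mathcal K$.

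Using (A.4), choose an integer $t$ with null probability $\mathbb P(T>t)\le\varepsilon$. Then choose $\bar H$ so that $\mathbb P(T\ge t+1)\ge1-\varepsilon$ whenever $H>\bar H$. The null law and the laws indexed by $\mathcal K$ form a tight family. By Stone–Weierstrass, some $[\mathsf p]$ is within $\varepsilon$ of $\varphi$ in $L^1$ under all of them. The corresponding $\varphi_k$ has size at most $\alpha+2\varepsilon$, and power at least $\bar\beta-2\varepsilon$ for all $H\ge h$. Let $\varepsilon\to0$. ∎

## Appendix C. Least favourable tilts

In this appendix, $P_n$ satisfies the conditions of Theorem 1. Unmarked expectations and population quantities refer to $P_n$. The next proposition embeds each point of the reference experiment in the sampling model.

**Proposition C.1.** *Fix a parameter $\nu$ of the reference experiment. There are priors on pairs $Q$, with $Q_i$ equivalent to $P_i$, having the following properties.*

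*(a) Uniformly over a set of prior probability one, (2) holds and $\delta(Q)/a\to H(\nu)$.*

*(b) The likelihood ratio $L_n$ of the mixture to $P_n$ is uniformly integrable under $P_n$, and*
$$L_n\le\exp\Big(\sum_{r\in\mathcal I}\nu_rY_{nr}-\frac{\|\nu\|^2}2\Big)+o_p(1).$$

### C.1 Proof of Proposition C.1

*Step 1: truncation.* Intersect $\mathcal A_i$ with $\{\|(I-\Pi)u\|\le\log n\}$ and with a sufficiently large ball. By (A.2), its probability still tends to one. Suppressing the group index, put
$$\bar m=\mathbb E(u\mid\mathcal A),\qquad\tilde u=(u-\bar m)\mathbb I_{\mathcal A}.$$
Define $\tilde\xi$, $\tilde\Omega_i$ and $\tilde V$ from these centered features.

By (A.1) and Hölder's inequality, $\|\bar m\|\to0$ and $\|\mathbb E\,uu^\top\mathbb I_{\mathcal A^c}\|_F\to0$. Therefore
$$\|\operatorname{Cov}(u-\tilde u)\|_F\to0,\qquad\|\tilde\Omega_i-\Omega_i\|_F\to0,\qquad\|\Pi\tilde\Omega_i\Pi\|_{\rm op}\to0.\tag{C.1}$$
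The second limit uses $\|\mathbb E\,u(u-\tilde u)^\top\|_F^2\le\|\Omega_i\|_F\|\operatorname{Cov}(u-\tilde u)\|_F$. The third uses $\Omega_i\preceq n_iV$.

*Step 2: the tilts.* Set
$$b=\sum_{r\in\mathcal I,\ r\ge1}\frac{\nu_re_r}{\sqrt{\lambda_r}},\qquad\tau=\frac{2\nu_0}{c_0a},\qquad\vartheta\sim N(0,\tau\Pi),$$
with $\tau=0$ if $c_0=0$. Then $\|b\|^2+\tau=O(n)$, and $\Pi b=0$ for large $n$. Using the same $\vartheta$ in both groups, define
$$\ell=b^\top\tilde\xi,\qquad g=\exp\Big(\vartheta^\top\tilde\xi-\frac\tau2\|\Pi\tilde\xi\|^2\Big),\qquad f=(1+\ell)g,\qquad \frac{dQ_i}{dP_i}=\frac f{\mathcal Z_i},$$
where $\mathcal Z_i=\mathbb Ef$. Since $|\ell|\le Cn^{-1/2}\log n$, this is a positive density for large $n$. Outside $\mathcal A$ we have $f=1$.

Expand $g=\sum_{s\ge0}g_s$ in Hermite polynomials of $\vartheta$. The first terms are
$$g_0=1,\qquad g_1=\vartheta^\top\tilde\xi,\qquad g_2=\tfrac12\{(\vartheta^\top\tilde\xi)^2-\tau\|\Pi\tilde\xi\|^2\}.$$
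For two observations from the same group, put $\kappa=\tau\tilde\xi^\top\Pi\tilde\xi^*$. Terms of different degrees are orthogonal, and $\mathbb E_\vartheta\{g_s(\epsilon)g_s(\epsilon^*)\}=\kappa^s/s!$.

Write $g_{\ge s}=\sum_{k\ge s}g_k$ and $R_s=\sum_{k\ge s}\kappa^k/k!$. For $s\ge1$ and any vector-valued function $F$ that is bounded on $\mathcal A$, Fubini's theorem gives
$$\mathbb E_\vartheta\|\mathbb E(Fg_{\ge s})\|^2=\mathbb E\{F(\epsilon)^\top F(\epsilon^*)R_s\}.\tag{C.2}$$
The right side does not involve $\|\tilde\xi\|$. This is why the dimension does not enter the estimates below.

*Step 3: remainder bounds.* Let $\Sigma_{\mathcal A}=\mathbb E(\epsilon\epsilon^\top\mid\mathcal A)$. On $\mathcal A\times\mathcal A$,
$$\tilde u^\top\tilde u^*=G^2-\epsilon^\top\Sigma_{\mathcal A}\epsilon-\epsilon^{*\top}\Sigma_{\mathcal A}\epsilon^*+\|\Sigma_{\mathcal A}\|_F^2\le G^2+C.$$
By Assumption 2(i) and conditional Jensen, $\tilde u^\top\tilde u^*$ is bounded in $L^4$. Also $|\tilde u^\top(I-\Pi)\tilde u^*|\le C\log^2n$ and $\tau/n_i^2=O(n^{-1})$. Thus $\kappa\le CG^2/n+C$ on $\mathcal A\times\mathcal A$, while $\kappa=0$ elsewhere. With Assumption 2(ii), we obtain
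$$\|\kappa\|_{L^4}=O(n^{-1}\log^2n),\qquad\|\max(1,e^\kappa)\|_{L^8}=O(n^{1/8}).$$
We have $|R_s|\le|\kappa|^s\max(1,e^\kappa)$, and also $|R_1|\le|\kappa|^{1/2}\max(1,e^\kappa)$. Hölder's inequality now gives
$$\begin{aligned}
\mathbb E|R_3|&=o(n^{-2}),&\qquad \mathbb E(1+|\tilde u^\top\tilde u^*|)|R_2|&=o(n^{-3/2}),\\
\mathbb E(|G|+|\tilde u^\top\tilde u^*|)|R_1|&=o(n^{-1/2}),&\qquad \mathbb E(1+G^6)|R_1|&=o(1).
\end{aligned}\tag{C.3}$$
The last bound uses the square-root inequality and the exponents $4/3$, $8$, $8$. In Steps 4 and 5, stochastic orders refer to $\vartheta$.

*Step 4: normalizing constants.* Since $\mathbb E\ell=\mathbb Eg_1=0$,
$$\mathcal Z_i-1=\mathbb Eg_2+\mathbb Eg_{\ge3}+\mathbb E(\ell g_1)+\mathbb E(\ell g_{\ge2}).$$
The second and fourth terms are $o_p(n^{-1})$ by (C.2), (C.3) and the bound on $\ell$. The third term equals $\vartheta^\top\tilde\Omega_ib/n_i^2$. Its variance is at most
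$$\tau\|\Pi\tilde\Omega_i\Pi\|_{\rm op}\,b^\top\tilde\Omega_ib/n_i^4=o(n^{-2}).$$
The first term equals $\{\vartheta^\top\tilde\Omega_i\vartheta-\tau\operatorname{tr}(\Pi\tilde\Omega_i)\}/(2n_i^2)$, which is $O_p(n^{-1})$. Hence $\mathcal Z_i-1=O_p(n^{-1})$, and
$$\log(\mathcal Z_1^{n_1}\mathcal Z_2^{n_2})=\tfrac12\{\vartheta^\top\tilde V\vartheta-\tau\operatorname{tr}(\Pi\tilde V)\}+o_p(1)\Rightarrow N(0,\nu_0^2).\tag{C.4}$$
The limit holds because $\tau\|\Pi\tilde V\Pi\|_{\rm op}\to0$ and $\tau^2\|\Pi\tilde V\Pi\|_F^2/2\to\nu_0^2$.

*Step 5: locality and signal.* Write $f-1=\ell+(1+\ell)g_{\ge1}$. For $m\le6$,
$$\|\mathbb E(\ell\,\epsilon^{\otimes m})\|^2\le\sup\ell^2\ \mathbb E|G|^m=O(n^{-1}\log^2n).$$
Apply (C.2) and (C.3) with $F=(1+\ell)\epsilon^{\otimes m}$. This proves (2) in probability. For $m=1$ it gives the stronger bound $\|\mathbb E_{Q_i}\epsilon\|^2=o_p(n^{-1/2})$.

Similarly,
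$$\mathbb E(\tilde uf)=\mathbb E\{\tilde u(\ell+g_1+g_{\ge2}+\ell g_{\ge1})\}=\pm\frac{\tilde\Omega_i(b+\vartheta)}{n_i}+o_p(n^{-1/2}),\tag{C.5}$$
with the plus sign in group one. By (C.1), $\|\tilde\Omega_i\vartheta\|^2$ has mean $O(n)$ and variance $o(n^2)$. Together with (2) for $m=4$, this shows that, with probability tending to one,
$$\|\mathbb E_{Q_i}\tilde u\|^2\le C/n,\qquad\|\mathbb E_{Q_i}\tilde u\tilde u^\top\|_F\le C.\tag{C.6}$$

We have $\mathbb E(uf)=\mathbb E(\tilde uf)+\bar m(\mathcal Z_i-1)$. The shift of the mean changes the covariance matrix by $\|\mathbb E_{Q_i}\epsilon\|^2$ in Frobenius norm. Therefore (C.1) and (C.5) yield
$$\Delta(Q)=V(b+\vartheta)+o_p(n^{-1/2}).$$
The vectors $Vb$ and $V\vartheta$ are orthogonal, and $\|Vb\|^2/a\to\sum_{r\ge1}c_r\nu_r^2/\sqrt2$. The variable $\|V\vartheta\|^2/a$ has mean $\tau\operatorname{tr}(\Pi V^2)/a\to c_0\nu_0$ and variance $O(\eta_n^2)$. Thus $\delta(Q)/a\to H(\nu)$ in probability.

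*Step 6: the mixture.* Choose sets $\mathcal G_n$ of values of $\vartheta$, with probability tending to one, on which (C.6) holds and the convergences in (a) are uniform. Give $\vartheta$ the prior whose density relative to $N(0,\tau\Pi)$ is
$$C_n^{-1}\,\mathbb I_{\mathcal G_n}\,\mathcal Z_1^{n_1}\mathcal Z_2^{n_2},$$
where $C_n$ is the normalizing constant. Then (a) holds. By (C.4) and Fatou's lemma, $\liminf C_n\ge e^{\nu_0^2/2}$.

The factors $\mathcal Z_i$ cancel in the likelihood ratio. Dropping the indicator and evaluating the Gaussian integral gives the pointwise bound
$$C_nL_n=\mathbb E_\vartheta\Big\{\mathbb I_{\mathcal G_n}\prod_jf(\epsilon_j)\Big\}\le\prod_j(1+\ell_j)\,\exp\Big(\tau\sum_{j<l}\tilde\xi_j^\top\Pi\tilde\xi_l\Big).\tag{C.7}$$

Under $P_n$, variance calculations using (C.1) give
$$\tau\sum_{j<l}\tilde\xi_j^\top\Pi\tilde\xi_l=\nu_0Y_{n0}+o_p(1),\qquad\sum_j\ell_j=\sum_{r\ge1}\nu_rY_{nr}+o_p(1).$$
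The sum $\sum_j\ell_j^2$ has mean $b^\top\tilde Vb\to\sum_{r\ge1}\nu_r^2$. Its variance tends to zero because $\sup|\ell|\to0$. Expanding $\log(1+\ell_j)$ proves the inequality in (b).

It remains to prove uniform integrability. The logarithm of the right side of (C.7) is at most
$$\sum_j\ell_j+\tau\sum_{j<l}\tilde\xi_j^\top\Pi\tilde\xi_l .$$
Consider this variable under $Q$, for $\vartheta\in\mathcal G_n$, and center each $\tilde\xi_j$ at its $Q$-mean. By (C.6), the constant, linear and degenerate parts of the double sum are each $O(n^{-1})$ in $L^2$. Likewise, $\sum_j\ell_j$ is $O(1)$ in $L^2$. Since $\tau=O(n)$, the displayed variable is bounded in $L^2$, uniformly over $\mathcal G_n$. Hence $L_n$ is bounded in probability under the mixture. Finally, $\mathbb E\{L_n\mathbb I(L_n>k)\}$ is the mixture probability of $\{L_n>k\}$, which proves uniform integrability. ∎

### C.2 Proof of Theorem 1

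Let $\pi$ be a finitely supported prior on $\{H(\nu)>h\}$. Mix the priors of Proposition C.1 with the weights $\pi$, and denote the resulting likelihood ratio by $L_n^\pi$. It is uniformly integrable. By (A.3), it is bounded above by variables that converge in distribution to the likelihood ratio $\Lambda^\pi$ of the reference experiment. For every $k\ge0$, we therefore have
$$\limsup_n\mathbb E(\phi_nL_n^\pi)\le k\alpha+\limsup_n\mathbb E(L_n^\pi-k)_+\le k\alpha+\mathbb E(\Lambda^\pi-k)_+ .$$
By the Neyman–Pearson lemma, the infimum of the right side over $k$ is $\operatorname{NP}(\pi)$.

Select from the mixture a pair $Q_n$ at which the power does not exceed its average. This sequence is local to $P_n$. Since $H(\nu)>h$, it satisfies $\delta(Q_n)\ge h\,a(Q_n)$ for large $n$. By Lemma B.1, $\operatorname{NP}(\pi)$ can be made arbitrarily close to $\beta(c,h)$. A diagonal choice of $\pi$ completes the proof. ∎

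## Appendix D. Attainment of the bound

### D.1 Estimation of cycle and path statistics

From each group, set aside $\lfloor n^{1/4}\rfloor$ disjoint batches, each consisting of $L=\lfloor n^{1/2}\rfloor$ four-observation blocks. This removes $o(n)$ observations. It changes $V$ by $o(\sqrt J)$ in Frobenius norm, and so leaves the limits of $c_n$ and $\delta/a$ unchanged. In this subsection, $n_i$, $V$, $U$ and $\hat\Delta$ refer to the remaining observations.

Let $\hat V_s$ be the average of $K_1/n_1+K_2/n_2$ over batch $s$, with $K_i$ as in (4). These matrices are independent and unbiased for $V$. Put $\hat J=\operatorname{tr}(\hat V_1\hat V_2)$ and
$$\hat T=\frac U{\sqrt{2\hat J}},\qquad\hat q_j=\frac{\hat\Delta^\top\hat V_1\cdots\hat V_j\hat\Delta}{\hat J^{(j+1)/2}}\ \ (j\ge2),\qquad\hat t_j=\frac{\operatorname{tr}(\hat V_1\cdots\hat V_j)}{\hat J^{j/2}}\ \ (j\ge3).$$
Any statistic that is undefined is set to zero. Cycle and path statistics of this kind were used for estimation by Kong and Valiant (2017, 2018).

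Define $t(c)=(\sum_{r\ge1}c_r^j)_{j\ge3}$. This map is continuous on $\mathcal C$. It is injective, because it lists the moments of the measure that places mass $c_r^3$ at each $c_r$.

**Lemma D.1.** *Under Assumption 1, $\hat J/J\to1$ in probability. If the spectrum is $c$, then $\hat t\to t(c)$ coordinatewise in probability. Under the conditions of Lemma A.3 with $H<\infty$, $(\hat T,\hat q)\Rightarrow\mathcal M(c,x,H)$.*

*Proof.* Fix $j\ge2$. The quantity $n^j\operatorname{tr}(\hat V_1\cdots\hat V_j)$ is a linear combination, with bounded coefficients, of $4^j$ multi-sample averages of
$$(v_1^\top v_2)(v_2^\top v_3)\cdots(v_j^\top v_1).$$
Here $v_s$ is a vector $v^\pm$ from batch $s$. Each factor is a quadratic polynomial in inner products of distinct centered observations, so its third absolute moment is bounded. Clipping it at $\pm M$ changes it by $O(M^{-1/2})$ in $L^2$.

If each of several independent variables occurs in exactly two factors $f_k$, then $\mathbb E\prod_k|f_k|\le\prod_k\|f_k\|_{L^2}$ (Finner, 1992). Clipping therefore changes the product by $O(M^{-1/2})$ in $L^1$. The average of the clipped products has standard deviation $O(M^jL^{-1/2})$. Letting $n\to\infty$ and then $M\to\infty$ gives
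$$\operatorname{tr}(\hat V_1\cdots\hat V_j)=\operatorname{tr}(V^j)+o_p(n^{-j}).$$

For $\hat q_j$, condition on $\hat\Delta$. The factor $v_j^\top v_1$ is now replaced by the two factors $\sqrt n\,\hat\Delta^\top v_1$ and $\sqrt n\,\hat\Delta^\top v_j$. They are conditionally independent, and we do not clip them. Their conditional second moments are $O_p(1)$, because
$$n\,\mathbb E(\hat\Delta^\top v)^2\le n\|\mathbb E\,vv^\top\|_F\{\delta+\|\operatorname{Cov}(\hat\Delta)\|_F\}=O(1).$$
The same argument gives
$$\hat\Delta^\top\hat V_1\cdots\hat V_j\hat\Delta=\hat\Delta^\top V^j\hat\Delta+o_p(n^{-j-1}).$$
Now apply Lemma A.3. ∎

### D.2 Proof of Theorem 2

For a fixed integer $N$, define the continuous weights
$$\varpi_k(c)=\theta_k(c)\,\frac{e^{N\beta_k(c)}}{\sum_{l\le N}e^{N\beta_l(c)}},\qquad k\le N.$$
Under $\mathcal M(c,0,0)$, the test $\sum_k\varpi_k(c)\varphi_k$ has size at most $\alpha$. A distribution on $N$ points has entropy at most $\log N$. It follows that the power of this test for $H\ge h$ is at least
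$$b_N(c)=\max_{k\le N}\beta_k(c)-\frac{\log N}N .$$

The weights are continuous functions of $t(c)$ on the compact set $t(\mathcal C)$. Extend them continuously to all real sequences by Tietze's theorem, and project onto the simplex $\{\varpi\ge0,\sum_k\varpi_k\le1\}$. Denoting the extensions by $\tilde\varpi_k$, put
$$\psi_{n,N}=\sum_{k\le N}\tilde\varpi_k(\hat t)\,\varphi_k(\hat T,\hat q).$$

Let $\mathcal P_n(N)$ consist of all configurations, in any dimension, with total size $n$, $N^{-1}\le n_1/n_2\le N$, finite sixth moments, $\omega>0$ and $\mathbb EG_i^6\le N\omega^3$. Define
$$\operatorname{err}_n(N)=\sup_{\mathcal P_n(N),\ \delta=0}(\mathbb E\psi_{n,N}-\alpha)_+\ +\sup_{\mathcal P_n(N),\ \delta\ge ha}\{b_N(c_n)-\mathbb E\psi_{n,N}\}_+ .$$

We claim that $\operatorname{err}_n(N)\to0$. Any sequence of configurations has a subsequence along which $c_n\to c$ and $\delta/a\to H\in[0,\infty]$. If $H<\infty$, we may also assume that every $x_{nr}$ converges. Lemma D.1 then shows that $\mathbb E\psi_{n,N}$ tends to the rejection probability of $\sum_k\varpi_k(c)\varphi_k$ under $\mathcal M(c,x,H)$. If $H=\infty$, then $\hat T\to\infty$ in probability, and $\mathbb E\psi_{n,N}\to\sum_k\varpi_k(c)\ge b_N(c)$. Continuity of $b_N$ proves the claim.

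Choose $N_n\to\infty$ so slowly that $\operatorname{err}_n(N_n)\to0$, and set $\psi_n=\psi_{n,N_n}$. This choice depends only on $\alpha$ and $h$. A sequence satisfying Assumption 1 eventually belongs to $\mathcal P_n(N_n)$, which proves (a). In case (b), $\liminf_n\mathbb E\psi_n\ge\beta_k(c)$ for every $k$. Lemma B.1 completes the proof. ∎

### D.3 Proof of Theorem 3

By Lemma A.3 and a subsequence argument, $U/a\Rightarrow N(H,1)$ if $H<\infty$, and $U/a\to\infty$ in probability otherwise. The kernels $\operatorname{tr}(K_iK_j^*)$ are bounded in $L^{3/2}$. Clipping as in Lemma D.1 gives $\hat s_{ij}=\operatorname{tr}(\Omega_i\Omega_j)+o_p(1)$. Hence $\hat J_F/J\to1$ in probability, and $0<\hat R_F\le C\hat J_F/n$ with probability tending to one.

We next show that $nB\to\infty$ in probability. Put $E_i=n_i^{-2}\sum_j\|u_{ij}\|^2$. By (A.1),
$$\|\bar u_i\|^2=E_i+O_p(n^{-1}),\qquad\|\bar\epsilon_i\|^2=n_i^{-2}\sum_j\|\epsilon_{ij}\|^2+O_p(n^{-1}).$$
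Moreover,
$$\bar y_i=\frac{\operatorname{svec}(n_i^2\bar\epsilon_i\bar\epsilon_i^\top-\sum_j\epsilon_{ij}\epsilon_{ij}^\top)}{n_i(n_i-1)},\qquad\|\epsilon_{ij}\|^2\le\|u_{ij}\|+\|\Sigma_i\|_F.$$
Cauchy–Schwarz gives $\|\bar y_i\|\le4(E_i/n_i)^{1/2}+O_p(n^{-1})$. By Lemma A.1, for large $n$,
$$\|S_i\|_F^2-D_i\ge\tfrac12\|\bar u_i\|^2-\|\bar y_i\|^2-O_p(n^{-1})\ge\tfrac14E_i-O_p(n^{-1}).$$

Take a group with $\|\Omega_i\|_F^2\ge1/2$, and fix $M$. Diffuseness gives
$$\|\mathbb E\,uu^\top\mathbb I(\|u\|^2\le M)\|_F^2\le M\|\Omega_i\|_{\rm op}\to0.$$
By (A.1) and Hölder's inequality,
$$\tfrac12-o(1)\le\|\mathbb E\,uu^\top\mathbb I(\|u\|^2>M)\|_F^2\le C\,\mathbb P(\|u\|^2>M)^{2/3}.$$
The last probability thus has a positive lower limit, bounded below uniformly in $M$. It follows that $nE_i\to\infty$, and hence $nB\to\infty$, in probability.

The degrees of freedom therefore satisfy $\hat d_1=B^2/\hat J_F\to\infty$ and $\hat d_1/\hat d_2\to0$. Along such sequences the $F$ quantile is $1+(2/\hat d_1)^{1/2}\{z_{1-\alpha}+o_p(1)\}$, by the central limit theorem. The rejection rule becomes $U/a>z_{1-\alpha}+o_p(1)$, which gives the stated limit. The maximin property follows from Theorem 1 and Proposition 2(a). ∎

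## Appendix E. Sufficient conditions and the counterexample

### E.1 Proof of Proposition 1

We suppress the group index. With $\sigma=\operatorname{svec}\Sigma$,
$$G^2=u^\top u^*+\sigma^\top u+\sigma^\top u^*+\|\sigma\|^2.$$
Under (1), $\|\sigma\|$ and $\mathbb E(\sigma^\top u)^4$ are bounded. Conditioning and diagonalizing $\Omega$ give
$$\mathbb E(u^\top u^*)^4\le K\,\mathbb E(u^\top\Omega u)^2\le K^2\{\operatorname{tr}(\Omega^2)\}^2.$$
This proves the first assertion. In the remaining cases, $\operatorname{tr}(\Sigma^2)=\mathbb EG^2=O(1)$.

(a) Take $\mathcal A=\{\|\epsilon\|^2\le M_n\operatorname{tr}\Sigma\}$, where $M_n\to\infty$ slowly. On $\mathcal A\times\mathcal A$ we have $G^2\le M_n^2(\operatorname{tr}\Sigma)^2=o(n\log n)$, which suffices. The condition on $p$ is a special case, since $(\operatorname{tr}\Sigma)^2\le p\operatorname{tr}(\Sigma^2)$.

For (b) and (c), it is enough to prove
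$$\mathbb E\{e^{tG}\,\mathbb I(\epsilon,\epsilon^*\in\mathcal A)\}\le4\exp(Cn^{3/4}t^2)\qquad\text{for all real }t.\tag{E.1}$$
Indeed, substituting $t=(2\lambda/n)^{1/2}Z$ and integrating over a standard normal $Z$ bounds the expectation in Assumption 2(ii) by $4+o(1)$.

(b) Take $\mathcal A=\{\epsilon^\top\Sigma\epsilon\le\sqrt n\}$, whose probability tends to one. Conditioning on $\epsilon^*$ gives (E.1).

(c) Put $y=\Xi^\top\Xi z$ and $v_k=\mathbb Ey_k^2$, omitting indices with $v_k=0$. Then $\sum_kv_k=\operatorname{tr}(\Sigma^2)$ and $\mathbb Ey_k^4\le Cv_k^2$. By Markov's inequality, the event
$$\mathcal E=\Big\{\zeta^2\le n^{1/8},\ \ \sum_kv_kz_k^4\le\sqrt n,\ \ \sum_ky_k^4/v_k\le\sqrt n\Big\}$$
has probability tending to one.

We have $G=\zeta\zeta^*\sum_ky_k^*z_k$. On $\mathcal E\cap\mathcal E^*$, Cauchy–Schwarz bounds both $\sum_ky_k^{*2}z_k^2$ and $\sum_ky_k^{*2}$ by $\sqrt n$, for large $n$. As in Delyon (2009), an elementary inequality gives a self-normalized bound. Since $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$,
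$$\mathbb E\Big[\exp\Big(t\sum_ky_k^*z_k-\frac{t^2}2\sum_ky_k^{*2}z_k^2\Big)\,\Big|\,z^*\Big]\le\exp\Big(\frac{t^2}2\sum_ky_k^{*2}\Big).$$
Conditioning also on $\zeta$ and $\zeta^*$, we obtain $\mathbb E(e^{tG}\mathbb I_{\mathcal E}\mathbb I_{\mathcal E^*})\le\exp(n^{3/4}t^2)$.

Finally, let $\mathcal A=\{\epsilon:\mathbb P(\mathcal E\mid\epsilon)\ge1/2\}$. Its probability tends to one, and $\mathbb I_{\mathcal A}\le2\mathbb P(\mathcal E\mid\epsilon)$. This proves (E.1). ∎

### E.2 Proof of Theorem 4

Draw $x_1,\ldots,x_N$ independently and uniformly from $\{-1,1\}^p$, with $N=p^{41}$. Let $P_1=P_2$ be the law of a randomly chosen $x_k$ multiplied by a fair sign. We show that a typical draw has the required properties.

*Moment conditions.* By Hoeffding's inequality and a union bound, with probability tending to one, every moment of order at most eight is within $p^{-20}$ of its value under the uniform law on the cube.

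Under either law, the diagonal coordinates of $u$ vanish. Under the uniform law, the remaining coordinates have covariance $2I$, and hypercontractivity gives the first condition in (1) with $K=81$. The second and fourth moment tensors of $u$ under the two laws differ by $O(p^{-16})$ in norm. Since also $\operatorname{tr}(\Sigma^2)\sim p$, the pair satisfies (1) and is diffuse, with $\omega\asymp p$ and $a\asymp p/n$.

*Reweighting the support.* For a symmetric matrix $A$ with $\|A\|_F=1$, put $y_k=x_k^\top Ax_k-\operatorname{tr}A$. Then $|y_k|\le p$. Hypercontractivity also gives $\mathbb Ee^{2\gamma|y_k|}\le C$ for an absolute constant $\gamma>0$. Taking $M=C\log p$ with $C$ large, we obtain
$$\mathbb E\exp\{\gamma|y_k|\,\mathbb I(|y_k|>M)\}\le1+N^{-1}.$$

Apply Markov's inequality and a union bound over a $1/2$-net of at most $5^{p^2}$ such matrices. With probability tending to one, $\sum_k|y_k|\mathbb I(|y_k|>M)\le Cp^2$ throughout the net. Hence $\sum_ky_k^2\mathbb I(|y_k|>M)\le Cp^3$. By Cauchy–Schwarz, all nonnegative weights with $\sum_kw_k\le1$ then satisfy
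$$\Big\|\sum_kw_k(x_kx_k^\top-I)\Big\|_F\le2M+Cp^{3/2}\Big(\sum_kw_k^2\Big)^{1/2}.\tag{E.2}$$
Fix a draw for which the moment conditions and (E.2) both hold.

*The test.* Let $\phi_n$ reject if some observation falls outside $\mathcal S=\{\pm x_k:k\le N\}$. Its size is zero.

Consider a local alternative and one of its groups. Let $\varepsilon_i=Q_i(\mathcal S^c)$, and let $w_k$ be the $Q_i$-mass of $\{\pm x_k\}$, shared equally among any repeated points. By (2),
$$p^6\sum_kw_k^2\le\mathbb E_{Q_i}(X^\top X^*)^6=O(p^3).$$
The left side of (E.2) is therefore $O(\log p)$. Hölder's inequality gives
$$\|\mathbb E_{Q_i}XX^\top\mathbb I_{\mathcal S^c}\|_F^2=O(p\,\varepsilon_i^{4/3}).$$
These two bounds control $\mathbb E_{Q_i}XX^\top-I$. They also control the mean, because $\|\mathbb E_{Q_i}X\|^2\le\|\mathbb E_{Q_i}XX^\top\|_{\rm op}$. We conclude that
$$\|\operatorname{Cov}_{Q_i}(X)-I\|_F^2=O(\log^2p+p\,\varepsilon_i^{4/3}).$$

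The assumption on $p$ implies $\log^2p=o(p/n)$. Thus $\delta\ge ha$ forces $\max_i\varepsilon_i$ to be at least a constant multiple of $n^{-3/4}$. Then $n\max_i\varepsilon_i\to\infty$, and the rejection probability tends to one. ∎
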